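# A short derivation of Fujioka's minimax estimator of a normal variance when the mean lies in an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujioka found the minimax estimator of a common normal variance within a class of quadratic estimators, when the mean vector satisfies $\sum\lambda_i\mu_i^2\le r\sigma^2$ and the constant $x$ defining the class satisfies $0<x\le 2/\sum\lambda_l^{-1}$. We derive his theorem from one application of the Kuhn–Tucker conditions, without his additional assumption on the $\lambda_i$. His statement presupposes that the equations for the values of $r$ at which the formula changes have unique solutions. For the same range of $x$, we also prove that the formula changes in the asserted order whether or not this is so.

*Mathematics Subject Classification*: Primary 62C20; Secondary 62G07.
*Key words and phrases*: quadratic estimator, Kuhn–Tucker conditions, nonparametric regression.

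## 1. Introduction

The subject of this paper is a minimax problem for the error variance in a sequence model of nonparametric regression. We observe independent variables $y_i\sim N(\mu_i,\sigma^2)$, $1\le i\le n$, whose unknown parameters satisfy

$$\sum_{i=1}^n\lambda_i\mu_i^2\le r\sigma^2 \tag{1}$$

for given $0<\lambda_1<\cdots<\lambda_n$ and $r>0$. The loss is $(\hat\sigma^2/\sigma^2-1)^2$. For a fixed $x$, the competing estimators are

$$\hat\sigma^2(q)=\frac{\sum q_jy_j^2}{\sum q_j(1+x/\lambda_j)},\qquad q\in\mathbf R_+^n\setminus\{0\}, \tag{2}$$

and minimaxity always refers to this class.

The model comes from the work of Speckman [8] on spline smoothing. For $x=0$, Buckley-Eagleson-Silverman [1] showed that the minimax weights are obtained by truncation, and Fujioka [2] determined the level of truncation. The case $0<x\le2/\sum\lambda_l^{-1}$ is the main result of Fujioka [3, Theorem 2], where it is also assumed that

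$$\sum_{l=1}^n\lambda_l^{-1}\ge\max_i\Big((\lambda_n-\lambda_i)\sum_{l\ne i}\lambda_l^{-2}\Big),\qquad \Big(\sum_{l=1}^n\lambda_l^{-1}\Big)^2\ge4\sum_{l=1}^{n-1}\lambda_l^{-2}. \tag{3}$$

The task is to minimize the maximum of $n$ quadratic functions. The proof in [3], the only one known to us, computes the minimizer of each function and orders the functions at these points by polynomial estimates based on (3). It then follows the solution through successive faces of a partition of $\mathbf R_+^n$.

None of these steps is needed here. The Kuhn–Tucker conditions show that the optimal weights are the minimum of an increasing and a decreasing sequence, and the index at which the sequences cross selects the formula. The multipliers play the part of a least favourable prior, a familiar device in linear minimax estimation; see Pinsker [6] and Gaffke-Heiligers [4].

In §2 we recall the reduction to a convex problem, which is due to [1] and [3]. In §3 we prove Fujioka's theorem without (3). That theorem defines the end points of its intervals as unique solutions of certain equations, and this uniqueness is not proved in [3]. In §4 we go further and obtain the intervals without presupposing it. In §5 we show that it can fail when $x=2/\sum\lambda_l^{-1}$.

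## 2. A minimax approach

The following condition is in force throughout.

**Assumption 1.** $0<x\le 2/\sum_{l=1}^n\lambda_l^{-1}$.

To a vector $q$ we attach the quantities

$$p_j=q_j/\lambda_j,\qquad \delta=\sum p_j,\qquad m=x\delta,\qquad L=m+\sum q_j,$$

and, with $\rho_j=r+4\lambda_j$,

$$g_j=\rho_jp_j^2-2mp_j,\qquad t=\max_j g_j,\qquad s_j=\rho_jp_j-m.$$

In terms of $\nu_j=\mu_j^2/\sigma^2$, the risk of (2) is

$$\Big\{\Big(\sum q_j\nu_j-m\Big)^2+4\sum q_j^2\nu_j+2\sum q_j^2\Big\}\Big/L^2.$$

This is convex in $\nu$, so its maximum under (1) is attained at the origin or at a vertex $\nu_j=r/\lambda_j$, $\nu_l=0$ $(l\ne j)$. The numerator equals $N_0=m^2+2\sum q_l^2$ at the origin and $N_0+rg_j$ at the $j$th vertex. If $q_j$ is the largest weight, then $m\le2q_j$ by Assumption 1, and $g_j=p_j(rp_j+4q_j-2m)>0$. Hence $t>0$, and the maximum risk is $N/L^2$ with $N=N_0+rt$.

Put $H_j=N_0+rg_j-4L$ and $\overline H=\max_jH_j=N-4L$. The minimum of $\overline H(aq)$ over $a>0$ is $-4L^2/N$, attained at $a=2L/N$. Since $\overline H$ is strictly convex and tends to infinity with $|q|$, it has a unique minimizer on $\mathbf R_+^n$. This minimizer is nonzero, and the weights of minimax estimators are exactly its positive multiples. We call it *the minimax solution*. It satisfies

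$$N=2L. \tag{4}$$

We apply the Kuhn–Tucker theorem (Rockafellar [7, §28]) to the strictly feasible convex program of minimizing $h$ subject to $H_j(q)\le h$ and $q_j\ge0$ for all $j$. It gives a probability vector $\pi$ with the following properties at the minimax solution:

* $\pi_j=0$ unless $g_j=t$;
* the function $H_\pi=\sum\pi_iH_i$ satisfies $\partial H_\pi/\partial q_j\ge0$, with equality if $q_j>0$.

We call any such $\pi$ a *multiplier*, and write $\theta_j=r\pi_j$.

## 3. Minimax solution for $x>0$

For $c\ge0$ let

$$u_j(c)=\frac{x+\sqrt{x^2+r\rho_jc^2}}{\rho_j}$$

be the positive root of $\rho_ju^2-2xu=rc^2$. It is strictly increasing in $c$.

**Lemma 1.** *Let $q$ be the minimax solution and $\pi$ a multiplier. Put*

$$\tau=\frac x2\Big(2-m+\sum\theta_ip_i\Big),\qquad c=\frac{\sqrt{t/r}}{\delta},\qquad b_j=\delta\lambda_ju_j(c).$$

*Then $\tau>0$, $b_1<\cdots<b_n$, and for every $j$*

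$$\theta_js_j=2(\lambda_j+\tau-\lambda_jq_j), \tag{5}$$

$$q_j=\min\{b_j,\ 1+\tau/\lambda_j\}. \tag{6}$$

**Proof.** Differentiation gives

$$\lambda_j\,\partial H_\pi/\partial q_j=4(\lambda_jq_j-\lambda_j-\tau)+2\theta_js_j.$$

If $\theta_j>0$, then $g_j=t>0$, so that $q_j>0$ and $s_j=m+t/p_j>0$. Thus $\theta_js_j\ge0$ for all $j$.

Suppose that $\tau\le0$. Then every positive $q_j$ is at most $1$, so $m\le2$ by Assumption 1, and the definition of $\tau$ gives $\tau>0$. This contradiction proves $\tau>0$. If some $q_j$ were zero, we would have $\theta_j=0$ and a negative derivative. So all $q_j$ are positive, and (5) holds.

By (5), $q_j\le1+\tau/\lambda_j$, with equality exactly when $\theta_j=0$. Since $b_j/\lambda_j$ is the positive root of $\rho_jp^2-2mp=t$, we also have $q_j\le b_j$, with equality exactly when $g_j=t$. One of the two equalities holds for each $j$, which is (6).

Finally, $b_j$ is the positive zero of $(4+r/\lambda_j)b-2m-t\lambda_j/b$. This expression increases with $b$ and decreases with $\lambda_j$, so $b_j$ increases strictly with $j$. ∎

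It follows that $d_j=1+\tau/\lambda_j-b_j$ is strictly decreasing in $j$, and

$$g_j=t\iff d_j\ge0,\qquad\qquad \theta_j=0\iff d_j\le0. \tag{7}$$

In particular $d_1\ge0$.

We now introduce the notation of [3]. Let $w_k=(\sum_{l>k}\lambda_l^{-2})^{-1}$ and $v_k=w_k\sum_{l>k}\lambda_l^{-1}$ for $k<n$, and let $v_n=w_n=0$. Put

$$U_k(c)=1-\sum_{j\le k}u_j(c),\qquad P_k(c)=x+\sum_{j\le k}\lambda_ju_j(c)+v_kU_k(c),$$

$$Q_k(c)=c^2r^2+x^2+2\sum_{j\le k}\lambda_j^2u_j(c)^2+2w_kU_k(c)^2,$$

and $F_k=P_k^2/Q_k$, $\delta_k=2P_k/Q_k$. Define the vector $q^{(k)}(c,\delta)$ by

$$q_j^{(k)}(c,\delta)=\begin{cases}\delta\lambda_ju_j(c)&\text{for } j\le k,\\ 1+(w_k\delta U_k(c)-v_k)/\lambda_j&\text{for } j>k.\end{cases}$$

Let $\tilde c^{(k)}$ be the maximizer of $F_k$ on $c\ge0$ for $k<n$, and let $\tilde c^{(n)}$ be the zero of $U_n$. Fujioka's weights are

$$\tilde q^{(k)}(x,r)=q^{(k)}\big(\tilde c^{(k)},\delta_k(\tilde c^{(k)})\big).$$

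**Lemma 2.** *Suppose that $d_k\ge0$, and that $d_{k+1}\le0$ if $k<n$. Then $\tilde c^{(k)}$ exists and is unique, and the minimax solution is $\tilde q^{(k)}(x,r)$.*

**Proof.** By (6), $q_j=\delta\lambda_ju_j(c)$ for $j\le k$ and $q_j=1+\tau/\lambda_j$ for $j>k$. The relation $\sum q_j/\lambda_j=\delta$ becomes $\tau=w_k\delta U_k(c)-v_k$ if $k<n$, and $U_n(c)=0$ if $k=n$. Thus $q=q^{(k)}(c,\delta)$, and $c=\tilde c^{(n)}$ if $k=n$.

Consider $q^{(k)}(c',\delta')$ for real $\delta'$ and $c'\ge0$, keeping $c'=c$ if $k=n$. This vector has $\sum p_j=\delta'$ and $g_1=\cdots=g_k=rc'^2\delta'^2$. In particular, it equals $q$ only when $(c',\delta')=(c,\delta)$. Since $\pi_j=0$ for $j>k$ by (7), substitution gives, up to an additive constant,

$$H_\pi\big(q^{(k)}(c',\delta')\big)=\delta'^2Q_k(c')-4\delta'P_k(c')=Q_k(c')\big(\delta'-\delta_k(c')\big)^2-4F_k(c').$$

By (5), $q$ is the unique minimizer on $\mathbf R^n$ of the strictly convex function $H_\pi$. Hence $\delta=\delta_k(c)$, and for $k<n$ the number $c$ is the unique maximizer of $F_k$. ∎

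This solves the problem for each fixed $r$. To let $r$ vary, call $r>0$ a *$k$th change point* $(2\le k\le n)$ if $d_k=0$ for some multiplier. At such a point Lemma 2 applies to both $k-1$ and $k$, so that

$$\tilde q_1^{(k-1)}(x,r)=\tilde q_1^{(k)}(x,r). \tag{8}$$

Solutions of (8) are understood to be positive, except that $r=0$ is admitted when $x=2/\sum\lambda_l^{-1}$, as in [3, §5.4]. In that case $r=0$ is a solution: for every $c$ and $l$ the formulas give $u_j=x/(2\lambda_j)$, $Q_l=xP_l$ and $\tilde q^{(l)}=(1,\dots,1)$.

**Lemma 3.** *Suppose that for each $k$ there is at most one $k$th change point. Then there are numbers*

$$0=r^{(1)}\le r^{(2)}\le\cdots\le r^{(n)}<r^{(n+1)}=\infty$$

*such that $r^{(k)}$ solves (8) for $2\le k\le n$, and the minimax solution is $\tilde q^{(k)}(x,r)$ whenever $r^{(k)}<r\le r^{(k+1)}$.*

**Proof.** By (4), $\sum q_j^2\le L$, so the minimax solution is bounded uniformly in $r$. Being the unique minimizer of $\overline H$, it is therefore continuous in $r$. Since multipliers lie in a compact set, both

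$$I_k=\{r>0: g_k=t\}\quad\text{and}\quad J_k=\{r>0:\pi_k=0\text{ for some multiplier}\}$$

are closed in $(0,\infty)$. They cover $(0,\infty)$, and by (7) they meet only at a $k$th change point. An interval free of such points thus lies in just one of them.

On $J_k$ we have $q_k>1$, and hence $4r/\lambda_k<N=2L$. So $J_k$ is bounded. It follows that $I_k=\{r>0:r\ge r^{(k)}\}$ with $r^{(k)}=\inf I_k$, and that $(0,r^{(k)}]\subset J_k$. By (7), $I_1=(0,\infty)$ and $I_{k+1}\subset I_k$. Lemma 2 now gives the minimax solution on each interval.

Let $k\ge2$. If $r^{(k)}>0$, it is a change point and solves (8). If $r^{(k)}=0$, then $q_1=b_1<b_k=q_k$ for all $r$. As $r\to0$ we have $\theta\to0$, so $q_j-1-\tau/\lambda_j\to0$ by (5). Together with $q_1<q_k$ and $\tau>0$, this forces $\tau\to0$. Therefore

$$q\to(1,\dots,1),\qquad m\to2. \tag{9}$$

Thus $x=2/\sum\lambda_l^{-1}$, and $0$ solves (8). ∎

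We arrive at Theorem 2 of [3], with condition (3) removed.

**Theorem 1.** *Under Assumption 1, suppose as in [3] that $r^{(k)}(x)$ is the unique solution of (8) for $2\le k\le n$. Set $r^{(1)}(x)=0$ and $r^{(n+1)}(x)=\infty$. Then for $1\le k\le n$ and $r^{(k)}(x)<r\le r^{(k+1)}(x)$, the minimax solution is $\tilde q^{(k)}(x,r)$.*

**Proof.** Every $k$th change point solves (8), so there is at most one. Lemma 3 applies, and its numbers $r^{(k)}$ must be the $r^{(k)}(x)$. ∎

**Remark 1.** By (4), the minimax risk is $2/\sum q_j(1+x/\lambda_j)$. This is Proposition 2 of [3].

## 4. Uniqueness of the change points

We show that the hypothesis of Lemma 3 always holds under Assumption 1. Two solutions are compared through their largest ratio, as in the uniqueness arguments of Krasnosel'skii [5] for concave operators. We use the following fact twice.

$(*)$ *If $\sum\beta_j<0$ and the negative $\beta_j$ precede the others, then $\sum\beta_j/\lambda_j<0$.*

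Indeed, if $\beta_i$ is the last negative term, then $\beta_j/\lambda_j\le\beta_j/\lambda_i$ for all $j$.

**Lemma 4.** *For each $2\le k\le n$ there is at most one $k$th change point.*

**Proof.** *Normalization.* The minimax solution has $m<2$. Otherwise (4) would give

$$2\sum(q_j-1)\le2\sum q_j(q_j-1)=m(2-m)-rt<0.$$

By (6), the indices with $q_j<1$ come first, so $(*)$ would give $m<x\sum\lambda_j^{-1}\le2$.

At a $k$th change point, multiply $q$ by $A=2/m>1$ and put $B=A\tau>0$. For the rest of this proof $q_j,p_j,s_j,t$ refer to the rescaled vector, while $\theta$ is unchanged. Then

$$\rho_jp_j^2-4p_j=t\quad(j\le k),\qquad q_j=A+B/\lambda_j\quad(j\ge k). \tag{10}$$

Put $\eta=q_k-1>0$ and $\Delta_j=\lambda_k-\lambda_j$. The definitions of $\theta$, $\tau$ and $m$ give

$$r=\sum_{j<k}\theta_j,\qquad \Big(\frac1x+\frac1{\lambda_k}\Big)B=\eta+\frac12\sum_{j<k}\theta_jp_j,\qquad \sum_{j=1}^np_j=\frac2x, \tag{11}$$

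and (5) becomes

$$\tfrac12\theta_js_j=\lambda_j(q_k-q_j)+B\Delta_j/\lambda_k=\lambda_kq_k-\lambda_jq_j-A\Delta_j. \tag{12}$$

*Monotonicity.* Through (10), any pair $r,\eta>0$ determines $t=p_k(4\eta+rp_k)$, the positive roots $p_1>\cdots>p_k$, and $s_j=\sqrt{4+\rho_jt}$ for $j\le k$. For $j<k$ put $z_j=p_k/p_j$, and let $e=1-4/(\rho_kp_k)$. These numbers lie in $(0,1)$.

Write (10) as $\rho_j=t/p_j^2+4/p_j$ and as $4(q_j-1)=t/p_j-rp_j$. Subtracting each from the case $j=k$, we obtain

$$\rho_k(1-z_j)(1+ez_j)=4\Delta_j,\qquad q_k-q_j=(1-z_j)\Big(\eta+\frac r4(p_j+p_k)\Big). \tag{13}$$

The quantities $t$, $s_j$ and $e$ increase strictly with each of $r$ and $\eta$. So does $z_j$, because $(1-z)(1+ez)$ decreases in $z$ on $(0,1)$. The ratio $p_j/s_j=(1+2/s_j)/\rho_j$ decreases. By (12) and (13),

$$\theta_j=\frac{2\lambda_j(1-z_j)}{s_j}\,\eta+\frac{\lambda_j(1-z_j^2)p_j}{2s_j}\,r+\frac{2\Delta_j}{\lambda_ks_j}\,B\qquad(j<k). \tag{14}$$

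Thus *$\theta_j$ is a linear combination of $\eta,r,B$ whose coefficients are positive and strictly decreasing in $r$ and $\eta$.*

The same is true of

$$\theta_jp_j=2\Big(1+\frac2{s_j}\Big)\Big(\lambda_j\frac{q_k-q_j}{\rho_j}+\frac{\Delta_j}{\lambda_k\rho_j}B\Big).$$

To see this, substitute $p_k=(1+\eta)/\lambda_k$ and $p_j=(1+\eta-(q_k-q_j))/\lambda_j$ in the second identity of (13), and eliminate $1-z_j$ by the first. The result is

$$4\lambda_k\Big(\frac{\lambda_j(1+ez_j)}{\Delta_j}+\frac r{\rho_k}\Big)\frac{q_k-q_j}{\rho_j}=\Big(1-\frac{r^2}{\rho_j\rho_k}\Big)\eta+\frac{4(\lambda_j+\lambda_k)}{\rho_j\rho_k}\,r.$$

The bracket on the left increases in $r$ and $\eta$. The two coefficients on the right are positive decreasing functions of $r$.

*Comparison.* Suppose that $r<r'$ are both $k$th change points, and mark the quantities at $r'$ by primes. For $j\le k$, (10) shows that $p_j'<p_j$ if and only if $t'-t<(r'-r)p_j^2$. Hence

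$$\text{among the indices } j\le k,\text{ those with } p_j'<p_j\text{ come first.} \tag{15}$$

*Case 1: $\eta'\ge\eta$.* Let $\kappa=\max\{r'/r,\ B'/B,\ \eta'/\eta\}>1$. The monotonicity just proved gives $\theta_j'<\kappa\theta_j$ and $\theta_j'p_j'<\kappa\theta_jp_j$ for $j<k$. By (11), $r'<\kappa r$ and $B'<\kappa B$. Therefore $\eta'=\kappa\eta$.

For $j\ge k$ we have $q_j-1=\eta-B(\lambda_k^{-1}-\lambda_j^{-1})$, which is positive since $A>1$. Hence $q_j'-1\ge\kappa(q_j-1)>q_j-1$. The last equation in (11) now gives $\sum_{j<k}(p_j'-p_j)<0$, so $\sum_{j<k}(p_j'-p_j)/\lambda_j<0$ by (15) and $(*)$. Since also $z_j'p_k'>z_jp_k$, the positive quantity

$$R=\sum_{j<k}(p_j-z_jp_k)/\lambda_j$$

satisfies $R'<R$. But (11) and (13) give

$$\frac2x-\sum_{j=1}^n\frac1{\lambda_j}=\sum_{j=1}^n\frac{q_j-1}{\lambda_j}=\eta\sum_{j<k}\frac{z_j}{\lambda_j}-\frac{rR}4+\sum_{j\ge k}\frac{q_j-1}{\lambda_j}.$$

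The right-hand side at $r'$ exceeds $\kappa$ times its value at $r$. This is impossible, since the left-hand side is a nonnegative constant.

*Case 2: $\eta'<\eta$.* By (15), $p_j'<p_j$ for all $j\le k$. By (11) there must be some $l>k$ with $q_l'>q_l$. Since $\lambda_lq_l-\lambda_kq_k=A(\lambda_l-\lambda_k)$, we get $A'>A$.

For $j<k$, use the last expression in (12) to regard $\theta_j$ as a function $\theta_j(r,\eta,A)$. It decreases in $A$. With $h_j=\lambda_j^2/\rho_j$ we have $\lambda_jq_j=h_j(2+s_j)$ for $j\le k$, and so

$$\frac{\theta_j}2=h_k\frac{s_k}{s_j}-h_j-\frac{A\Delta_j-2(h_k-h_j)}{s_j}.$$

The last numerator is positive, because $A>1$ and $\lambda^2/(r+4\lambda)$ has derivative less than $1/4$ in $\lambda$. Both $s_j$ and $s_k/s_j$ increase with $t$. Hence $\theta_j$ increases in $\eta$, and

$$\theta_j(r',\eta',A')<\theta_j(r',\eta,A)<\frac{r'}r\,\theta_j(r,\eta,A).$$

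The second inequality follows from (14), since $\eta$ and $A$ determine $B$. Summing over $j<k$ gives $r'<r'$, a contradiction. ∎

Lemmas 3 and 4 together prove the following form of the theorem.

**Theorem 2.** *Under Assumption 1 alone, there are numbers $0=r^{(1)}\le\cdots\le r^{(n)}<r^{(n+1)}=\infty$ such that the minimax solution is $\tilde q^{(k)}(x,r)$ for $r^{(k)}<r\le r^{(k+1)}$, $1\le k\le n$. For $2\le k\le n$, the number $r^{(k)}$ solves (8). If it is positive, as it always is when $x<2/\sum\lambda_l^{-1}$, it is the unique $k$th change point.*

## 5. A special case: $x=2/\sum\lambda_l^{-1}$

It is stated in [3, §5.4] that $r^{(2)},\dots,r^{(n)}$ all vanish for this value of $x$. This is not true in general.

Suppose that $r^{(n)}=0$ in Theorem 2, and return to the normalization of §3. For all $r>0$ and all $j$ we then have $g_j=t$. Hence $p_j\ge p_n$ and $4q_j=2m+t/p_j-rp_j$. By (5) and (6),

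$$\frac{\theta_js_j}{2\lambda_j}=1+\frac\tau{\lambda_j}-q_j\ge q_n-q_j\ge\frac r4(p_j-p_n).$$

Since $\sum\theta_j=r$, it follows that $\sum\lambda_j(p_j-p_n)/(2s_j)\le1$. Letting $r\to0$ and using (9), we obtain the necessary condition

$$\sum_{j=1}^n(1-\lambda_j/\lambda_n)\le4.$$

For $n=20$ and $\lambda_j=20+j$ this sum is $19/4$, so $r^{(n)}>0$. These $\lambda_j$ satisfy (3), because $\lambda_n-\lambda_1<\lambda_1$ and $\sum\lambda_l^{-1}\ge1/2>4/\lambda_1$. Equation (8) with $k=n$ therefore has at least the two solutions $0$ and $r^{(n)}$ in this example, and the correct end point is the positive one given by Theorem 2.
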